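# Sharp Error Bounds for Approximations from Projected Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

Yu and Bertsekas determined the worst-case error amplification of a projected linear equation in terms of low-dimensional matrices. We remove the assumption of linearity from their theorem. Our bound holds for Lipschitz mappings whose projected equation is well posed, and it requires neither differentiability nor contraction. Its constant depends only on a small Lipschitz matrix and on the projected mapping restricted to the approximation subspace. Up to an arbitrarily small enlargement of that matrix, it is the best constant these data allow for a worst-case constant term. In the smooth case it is the supremum of the Yu–Bertsekas expression over the Jacobians on the subspace. It never exceeds the standard contraction and stability constants, and it can be smaller than both by an arbitrarily large factor. We apply the bound to optimal stopping and to the Bellman optimality equation.

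*Key words:* projected equations; error bounds; nonlinear Galerkin methods; dynamic programming; optimal stopping; nonsmooth analysis

## 1. Introduction.

Given a mapping $T:\Re^n\to\Re^n$, consider the equations

$$x=T(x),\qquad x=\Pi T(x), \tag{1}$$

with solutions $x^*$ and $\bar x$, respectively. Here $\Pi$ is the orthogonal projection on a $k$-dimensional subspace $S$ for the inner product $\langle x,y\rangle=x'\Xi y$, where $\Xi=\operatorname{diag}(\xi)$ and $\xi$ has positive components. We write $\|\cdot\|$ for the associated norm and $d=\|x^*-\Pi x^*\|$ for the baseline error. Since

$$\|x^*-\bar x\|^2=d^2+\|\Pi x^*-\bar x\|^2,$$

bounding the error amounts to bounding the bias $\Pi x^*-\bar x$. We fix an $n\times k$ basis matrix $\Phi$ of $S$ with $\Phi'\Xi\Phi=I$, and we identify vectors of $S$ with their coordinates.

The affine case $T(x)=Ax+b$ is well understood. Let $\sigma(\cdot)$ denote the spectral radius. Assuming that $I-\Pi A$ is invertible, Yu and Bertsekas [15, Theorem 2.2] proved a bound which in our basis reads

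$$\|x^*-\bar x\|\le\sqrt{1+\sigma(G(M))}\;d,\qquad G(M)=(I-M)^{-1}(R-MM')(I-M')^{-1}, \tag{2}$$

where

$$M=\Phi'\Xi A\Phi,\qquad R=\Phi'\Xi A\Xi^{-1}A'\Xi\Phi. \tag{3}$$

They showed that it is attained for some $b$. Scherrer [12] identified the constant as the norm of an oblique projection, in the spirit of Xu and Zikatanov [14]. Mou, Pananjady, and Wainwright [11] studied the version of (2) with $R$ replaced by $\alpha^2I$, where $\alpha\ge\|A\|$, and proved its minimax optimality when samples are scarce. Amortila, Jiang, and Szepesvári [1] obtained lower bounds for off-policy evaluation. All of these results concern linear equations.

In dynamic programming, $T$ is nonlinear as soon as a decision is optimized. Two kinds of bounds are standard in that case. Let $\Pi T$ have Lipschitz modulus $\alpha$. If $\alpha<1$, then

$$\|x^*-\bar x\|\le\frac{d}{\sqrt{1-\alpha^2}}; \tag{4}$$

see Tsitsiklis and Van Roy [13] for optimal stopping. If the mapping $z\mapsto z-\Pi T(z)$ on $S$ has an inverse with Lipschitz modulus $L$, then evaluating it at $\Pi x^*$ gives

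$$\|x^*-\bar x\|\le\sqrt{1+\alpha^2L^2}\;d. \tag{5}$$

Stability estimates of this kind underlie the theory of Brezzi, Rappaz, and Raviart [3] and its nonsmooth extension by Berry, Ley, and Silva [2]; see also Feischl and Niederkofler [7]. Neither (4) nor (5) reduces to (2) for affine $T$. Yu and Bertsekas [15, §4.1.3] do apply (2) to a linearized stopping problem, but what they bound is the distance from $\bar x$ to the solution of the linearized equation, rather than to $x^*$.

We determine the sharp constant in the nonlinear case. When $\Pi T$ is continuously differentiable on $S$, with $k\times k$ Jacobian $M(z)$, our result is

$$\|x^*-\bar x\|\le\sqrt{1+\sup_{z\in S}\sigma\big(G(M(z))\big)}\;d, \tag{6}$$

where $R$ is now a matrix Lipschitz constant. A mean value argument combined with (2) would involve averages of Jacobians along the segment from $\bar x$ to $x^*$, which leaves $S$. The bound (6) involves neither averages nor points outside $S$, and the difference can be arbitrarily large.

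The main theorems and the proof of optimality are in §2. Local and componentwise versions follow in §3. Section 4 treats two nonlinear Bellman equations, and §5 shows how to evaluate the bound by simulation for optimal stopping.

## 2. Main results.

We state the two theorems first, deferring the proofs to §2.1 and the question of sharpness to §2.2. Throughout, $x^*$ is any fixed point of $T$, and

$$f(x)=\Pi x-\Pi T(x)\quad(x\in\Re^n),\qquad h(z)=\Pi T(z)\quad(z\in S).$$

Thus $f(x^*)=0$, and the solutions of the projected equation are the zeros of $f$ in $S$.

**Assumption 2.1.** There is a symmetric positive semidefinite $k\times k$ matrix $R$ such that

$$\langle w,T(x)-T(\tilde x)\rangle\le\sqrt{w'Rw}\,\|x-\tilde x\|,\qquad w\in S,\quad x,\tilde x\in\Re^n. \tag{7}$$

**Assumption 2.2.** The mapping $f$ takes $S$ one-to-one onto $S$, and its inverse $f^{-1}:S\to S$ has Lipschitz modulus $L<\infty$.

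If $\Pi T$ has Lipschitz modulus $\alpha$, then (7) holds with $R=\alpha^2I$. If $T(x)=b+A\psi(x)$ with $\psi$ nonexpansive, it holds with the matrix $R$ of (3). For affine $T$, Assumption 2.2 is the invertibility of $I-\Pi A$. It also holds whenever $\Pi T$ is a contraction.

Bellman mappings have kinks, so we need a substitute for the Jacobian. Call $(w,m)\in S\times S$ a *proximal pair at* $z\in S$ if, for some $C>0$,

$$\langle w,h(z+\eta)-h(z)\rangle\ge\langle m,\eta\rangle-C\|\eta\|^2\qquad\text{for all }\eta\in S. \tag{8}$$

In other words, $m$ is a proximal subgradient of $\langle w,h(\cdot)\rangle$ at $z$; see [5]. Let $\mathcal D$ be the set of all proximal pairs with $w\ne0$, at all points of $S$.

We also use Clarke's generalized Jacobian $\partial h(z)$, the convex hull of the limits of Jacobians at points tending to $z$. Let $\mathcal M$ be the closure of $\bigcup_{z\in S}\partial h(z)$. By (7), every Jacobian of $h$ satisfies $\|M'w\|\le\sqrt{w'Rw}$ for all $w$, and hence so does every $M\in\mathcal M$. Therefore $\mathcal M$ is compact, and $G(M)$ is positive semidefinite whenever it is defined.

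**Theorem 2.1.** *Under Assumptions 2.1 and 2.2,*

$$\|x^*-\bar x\|\le\sqrt{1+\beta_*^2}\;\|x^*-\Pi x^*\|,\qquad \beta_*^2=\sup_{(w,m)\in\mathcal D}\frac{w'Rw-\|m\|^2}{\|w-m\|^2}<\infty. \tag{9}$$

*If $h$ is continuously differentiable with Jacobian $M(z)$, then $\beta_*^2=\sup_{z\in S}\sigma(G(M(z)))$. In general, $\beta_*^2\le\max_{M\in\mathcal M}\sigma(G(M))$, provided $I-M$ is invertible for all $M\in\mathcal M$.*

For affine $T$ this is exactly (2), and with $R=\alpha^2I$ it gives the constant of [11]. It also shows that both linear bounds remain true when $T$ satisfies (7) and is affine only on $S$.

Theorem 2.1 follows from a more flexible result. That result allows finer information about $T$, needs proximal pairs only near $\bar x$, and locates the bias in a convex set.

**Theorem 2.2.** *Let $\Pi T$ be Lipschitz, let $f$ be one-to-one on $S$, and let $\bar x$ solve the projected equation. For each $w\in S$, let $\mathcal C(w)\subset\Re^n$ be a nonempty compact convex set such that*

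$$\langle w,T(x)-T(\tilde x)\rangle\le\max_{a\in\mathcal C(w)}\langle a,x-\tilde x\rangle,\qquad x,\tilde x\in\Re^n. \tag{10}$$

*Let $Q\subset S$ be a nonempty compact convex set whose elements have norm at most $\beta$. Let $\rho\ge0$ and $r>(\beta+\rho)d$. Suppose that*

$$\|(I-\Pi)a\|\le\max_{q\in Q}\langle w-m,q\rangle+\rho\,\|\Pi a-m\| \tag{11}$$

*for every proximal pair $(w,m)$ at a point $z$ with $\|z-\bar x\|<r$, and every $a\in\mathcal C(w)$. Then*

$$\Pi x^*-\bar x\in d\,Q.$$

The idea is to consider all pairs $x\in\Re^n$, $z\in S$ with $f(x)=f(z)$. These are the exact and projected solutions for $T+b$, as $b$ varies. At a pair where the bias is extremal, the derivatives along $S$ at $x$ and at $z$ must agree when tested against a multiplier $w$. This is why derivatives at points of $S$ suffice.

To make the idea rigorous, we use the doubling of variables from the theory of viscosity solutions [6] and the penalization technique of proximal analysis [5]. Formula (9) is analogous to Mordukhovich's criterion [10], which expresses moduli such as $L$ through coderivatives.

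### 2.1. Proofs of theorems.

Two lemmas are needed. The first collects standard properties of proximal pairs, and the second is used to verify (11).

**Lemma 2.1.** *Let $h$ be Lipschitz, and let $(w,m)$ be a proximal pair at $z$.*

(a) *Under Assumption 2.1, $\|m\|^2\le w'Rw$.*

(b) *Under Assumption 2.2, $\|w\|\le L\|w-m\|$.*

(c) *We have $m=M'w$ for some $M\in\partial h(z)$.*

*Moreover, for each $w\in S$, the points at which $w$ belongs to some proximal pair are dense in $S$.*

*Proof.* For (a), put $\eta=\theta m$ in (8), bound the left side by (7), and let $\theta\downarrow0$.

For (b), rewrite (8) as

$$\langle w,f(z+\eta)-f(z)\rangle\le\langle w-m,\eta\rangle+C\|\eta\|^2.$$

Choose $\eta$ with $f(z+\eta)=f(z)+\theta w$, so that $\|\eta\|\le L\theta\|w\|$. Then $\theta\|w\|^2\le L\theta\|w\|\,\|w-m\|+O(\theta^2)$, and we let $\theta\downarrow0$.

For (c), inequality (8) places $m$ in Clarke's generalized gradient of $\langle w,h(\cdot)\rangle$ at $z$. By the chain rule [4, Theorem 2.6.6], that set is $\{M'w:M\in\partial h(z)\}$.

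Finally, given $z_0\in S$ and $N>0$, the function $\langle w,h(\cdot)\rangle+N\|\cdot-z_0\|^2$ has a minimizer $z_N$. Then $(w,2N(z_0-z_N))$ is a proximal pair at $z_N$. Since $h$ is Lipschitz, $z_N\to z_0$ as $N\to\infty$. □

Under both assumptions, parts (a) and (b) give

$$\|m\|\le\ell_*\|w-m\|,\qquad \ell_*=L\|R\|^{1/2}. \tag{12}$$

**Lemma 2.2.** *Let $w,m\in S$, and let $a\in\Re^n$ satisfy $\|a\|^2\le w'Rw$. If $\gamma,\rho\ge0$ satisfy $w'Rw-\|m\|^2\le\gamma^2$ and $\|m\|\le\rho\gamma$, then*

$$\|(I-\Pi)a\|\le\gamma+\rho\|\Pi a-m\|.$$

*Proof.* Put $\delta=\|\Pi a-m\|$. Then $\|\Pi a\|^2\ge\|m\|^2-2\|m\|\delta$, so

$$\|(I-\Pi)a\|^2\le w'Rw-\|m\|^2+2\|m\|\delta\le\gamma^2+2\rho\gamma\delta\le(\gamma+\rho\delta)^2.\qquad\square$$

*Proof of Theorem 2.2.* If $d=0$, then $x^*$ is a zero of $f$ in $S$, so $x^*=\bar x$. Assume $d>0$, and set $p^*=\Pi x^*$ and $e=(x^*-p^*)/d$.

Consider the variables

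$$p,z\in S,\qquad t\in[0,d],\qquad q\in Q,\qquad \zeta\in S\ \text{ with }\ \|\zeta\|\le\rho.$$

In terms of them define $x=p+(d-t)e$ and

$$w=f(x)-f(z),\qquad s=(p^*-\bar x)-(p-z)-tq,\qquad v=p^*-p-t\zeta.$$

For $\epsilon>0$ we minimize

$$\Psi=\tfrac12\big(\|w\|^2+\|s\|^2+\|v\|^2\big)-\epsilon t.$$

The function $\Psi$ is continuous and coercive in $(p,z)$, and the other variables range over compact sets. Hence a minimizer exists, and from now on all quantities are evaluated there.

Since $\Psi=0$ when $(p,z,t)=(p^*,\bar x,0)$, the minimizer satisfies

$$\|w\|^2+\|s\|^2+\|v\|^2\le2\epsilon d. \tag{13}$$

From $z-\bar x=s-v+t(q-\zeta)$ we obtain

$$\|z-\bar x\|\le(\beta+\rho)d+2\sqrt{2\epsilon d}.$$

Take $\epsilon$ small enough that the right side is less than $r$. We claim that $t=d$.

First vary $q$ and $\zeta$. If $t>0$, optimality gives

$$\langle s,q\rangle=\max_{\tilde q\in Q}\langle s,\tilde q\rangle,\qquad\langle v,\zeta\rangle=\rho\|v\|. \tag{14}$$

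If $t=0$, then $w,s,v$ do not depend on $q$ and $\zeta$, so we may choose these to satisfy (14).

Next replace $z$ by $z+\eta$, and write $\Delta=h(z+\eta)-h(z)$. Then $w$ changes by $\Delta-\eta$ and $s$ changes by $\eta$. Hence

$$0\le\langle w,\Delta-\eta\rangle+\langle s,\eta\rangle+\tfrac12\|\Delta-\eta\|^2+\tfrac12\|\eta\|^2\qquad\text{for all }\eta\in S.$$

As $h$ is Lipschitz, this says that $(w,m)$ is a proximal pair at $z$, where $m=w-s$.

Now suppose $t<d$. Fix $\nu\in S$ with $\|\nu\|\le\rho$, and replace $(p,t)$ by $(p-\theta\nu,t+\theta)$ for small $\theta>0$. Then $x$ becomes $x_\theta=x-\theta(e+\nu)$, and $w,s,v$ change respectively by

$$-\theta\nu+\Pi\big(T(x)-T(x_\theta)\big),\qquad\theta(\nu-q),\qquad\theta(\nu-\zeta).$$

All three changes are $O(\theta)$, and $\Psi$ does not decrease. Using (10), dividing by $\theta$, and letting $\theta\downarrow0$, we find

$$0\le\max_{a\in\mathcal C(w)}\langle a,e+\nu\rangle-\langle w,\nu\rangle+\langle s,\nu-q\rangle+\langle v,\nu-\zeta\rangle-\epsilon.$$

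By (14), $\langle v,\nu-\zeta\rangle\le0$. Therefore

$$\min_{\nu\in S,\ \|\nu\|\le\rho}\ \max_{a\in\mathcal C(w)}\big\{\langle a,e\rangle+\langle\Pi a-m,\nu\rangle\big\}\ge\langle s,q\rangle+\epsilon.$$

The expression in braces is affine in each of $a$ and $\nu$, and both sets are compact and convex. By the minimax theorem and (14), some $a\in\mathcal C(w)$ satisfies

$$\langle a,e\rangle-\rho\|\Pi a-m\|\ge\max_{\tilde q\in Q}\langle w-m,\tilde q\rangle+\epsilon.$$

Since $e$ is a unit vector orthogonal to $S$, we have $\langle a,e\rangle\le\|(I-\Pi)a\|$. This contradicts (11), so $t=d$.

Thus $x=p\in S$ for all small $\epsilon$. By (13), the minimizers stay bounded as $\epsilon\downarrow0$, and any limit point satisfies

$$f(p)=f(z),\qquad p^*-\bar x=(p-z)+dq,\qquad q\in Q.$$

Because $f$ is one-to-one on $S$, we get $p=z$, and hence $p^*-\bar x\in dQ$. □

*Proof of Theorem 2.1.* By Lemma 2.1, the set $\mathcal D$ is nonempty, the denominators in (9) are positive, and $0\le\beta_*^2\le\ell_*^2$. Fix $\beta>\beta_*$ and take

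$$\mathcal C(w)=\{a:\|a\|^2\le w'Rw\},\qquad Q=\{q\in S:\|q\|\le\beta\},\qquad\rho=\ell_*/\beta.$$

Then (10) is (7). By (12), Lemma 2.2 applies to every proximal pair with $\gamma=\beta\|w-m\|$, and it gives (11) for every $r$. (If $w=0$, then $m=a=0$.) Theorem 2.2 yields $\|\Pi x^*-\bar x\|\le\beta d$, and letting $\beta\downarrow\beta_*$ proves (9).

If $M\in\mathcal M$ and $I-M$ is invertible, the substitution $s=(I-M')w$ gives

$$\frac{w'Rw-\|M'w\|^2}{\|w-M'w\|^2}=\frac{s'G(M)s}{\|s\|^2}. \tag{15}$$

With Lemma 2.1(c), this proves the last assertion.

If $h$ is continuously differentiable, then $\partial h(z)=\{M(z)\}$, and $I-M(z)$ is invertible by Assumption 2.2. For each $w$, the pair $(w,M(z)'w)$ is proximal for a dense set of $z$, by Lemma 2.1. Continuity and (15) give the stated equality. □

### 2.2. Comparison of error bounds.

We first check that (9) is never worse than (4) or (5). For nonexpansive mappings it replaces the stability constant essentially by its square root.

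**Proposition 2.1.** *Let Assumptions 2.1 and 2.2 hold with $R\preceq\alpha^2I$. Then $\beta_*\le\alpha L$. Furthermore,*

$$1+\beta_*^2\le2L\quad\text{if }\alpha\le1,\qquad\qquad1+\beta_*^2\le\frac1{1-\alpha^2}\quad\text{if }\alpha<1.$$

*Proof.* The first claim follows from $\beta_*\le\ell_*$. Scale a pair in $\mathcal D$ so that $s=w-m$ has unit norm. Then $\|w\|\le L$, and

$$1+w'Rw-\|w-s\|^2=2\langle w,s\rangle-w'(I-R)w\le2\|w\|-(1-\alpha^2)\|w\|^2.$$

The right side is at most $2L$ if $\alpha\le1$, and at most $1/(1-\alpha^2)$ if $\alpha<1$. □

Adding a constant vector to $T$ does not change $\beta_*$. The next result shows that no smaller constant with this invariance can be deduced from $R$ and the values of $T$ on $S$.

**Proposition 2.2.** *Let $k<n$, and let Assumptions 2.1 and 2.2 hold. Suppose that, for some $\kappa\in(0,1)$, inequality (7) holds with $\kappa^2R$ in place of $R$ when $x,\tilde x\in S$. Then for each $\beta\in[0,\beta_*)$ there is a mapping $\tilde T$ such that:*

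(i) *$\tilde T$ satisfies (7), and $\tilde T-T$ is constant on $S$;*

(ii) *$\tilde T$ has a fixed point $x^*$, and the unique solution $\bar x$ of $x=\Pi\tilde T(x)$ satisfies*

$$\|x^*-\bar x\|>\sqrt{1+\beta^2}\,\|x^*-\Pi x^*\|.$$

*Proof.* Choose a proximal pair $(w,m)$ at a point $z$, with constant $C$ in (8), such that

$$\|w-m\|=1,\qquad\gamma:=\sqrt{w'Rw-\|m\|^2}>\beta.$$

By (7), the increments of $h$ are orthogonal to the null space of $R$. Applying the pseudoinverse of $R^{1/2}$, we can write

$$h(z+\eta)-h(z)=R^{1/2}\vartheta(\eta),$$

where $\vartheta:S\to S$ has Lipschitz modulus $\kappa$ and $\vartheta(0)=0$.

Let $e$ be a unit vector orthogonal to $S$, and put

$$\lambda=\frac{1-\kappa^2}{2C},\qquad x_0=\lambda(m+\gamma e),\qquad y_0=\lambda R^{1/2}w.$$

Then $\|x_0\|=\|y_0\|$. For $\eta\in S$, inequality (8) gives

$$\|x_0-\eta\|^2-\|y_0-\vartheta(\eta)\|^2\ge\|\eta\|^2-\|\vartheta(\eta)\|^2-2\lambda C\|\eta\|^2\ge0.$$

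So $\vartheta$ remains nonexpansive if we set $\vartheta(x_0)=y_0$. Kirszbraun's theorem [8] states that a nonexpansive mapping from a subset of one Euclidean space into another has a nonexpansive extension to the whole space. Extend $\vartheta$ in this way to a mapping $\Re^n\to S$. Expanding $\|y_0-\vartheta(x)\|^2\le\|x_0-x\|^2$, we obtain

$$\langle w,R^{1/2}\vartheta(x)\rangle\ge\langle m+\gamma e,x\rangle-\frac{\|x\|^2}{2\lambda},\qquad x\in\Re^n. \tag{16}$$

For $\tau>0$, the continuous mapping

$$u\mapsto f^{-1}\Big(f(z)+R^{1/2}\big(\vartheta(u+\tau e)-\vartheta(u)\big)\Big)-z$$

takes $S$ into the closed ball of radius $\ell_*\tau$ about the origin. By Brouwer's theorem it has a fixed point $u$ in that ball. Since $f(z+u)-f(z)=u-R^{1/2}\vartheta(u)$, this point satisfies $u=R^{1/2}\vartheta(u+\tau e)$. Now (16) with $x=u+\tau e$ gives

$$\|u\|\ge\langle w-m,u\rangle\ge\gamma\tau-\frac{(1+\ell_*^2)\tau^2}{2\lambda}.$$

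Fix $\tau$ small enough that $\|u\|>\beta\tau$. Define $x^*=z+u+\tau e$ and

$$\tilde T(x)=z+R^{1/2}\vartheta(x-z)+\tau e+(I-\Pi)\big(T(x)-T(x^*)\big).$$

This mapping satisfies (i), and therefore also Assumption 2.2. We have $\tilde T(x^*)=x^*$ and $\Pi\tilde T(z)=z$. So $\bar x=z$, the bias is $u$, and the baseline error is $\tau$. □

**Remark 2.1.** The strictness hypothesis always holds after $R$ is replaced by $(1+\epsilon)R$, and this raises $\beta_*^2$ by at most $\epsilon\ell_*^2$. The proposition asserts optimality given the data. A smaller constant may hold for a particular $T$ whose behavior off $S$ is known. The injectivity in Assumption 2.2 cannot be dropped. Indeed, if $f(z)=f(\tilde z)$ for distinct $z,\tilde z\in S$, then for a suitable $b$ the point $z$ is fixed by $T+b$, so $d=0$, while $\tilde z$ solves the projected equation.

**Example 2.1.** Let $k=2$, identify $S$ with $\mathbb C$, and fix $\alpha\in(0,1)$. For $\epsilon>0$ let

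$$h(z)=\frac{\alpha\,(1+e^{i\theta(z)})}{2(1+\epsilon)}\,z,\qquad\theta(z)=\frac\epsilon2\log(1+|z|^2).$$

Since $|z|\,\|\nabla\theta(z)\|\le\epsilon$, the Jacobian at $z$ has norm at most $\alpha$. It also lies within $2\epsilon$ of multiplication by $\mu_\theta=\alpha(1+e^{i\theta})/2$, where $\theta=\theta(z)$. With $R=\alpha^2I$,

$$\sigma(G(\mu_\theta))=\frac{\alpha^2-|\mu_\theta|^2}{|1-\mu_\theta|^2}=\frac{\alpha^2\sin^2(\theta/2)}{\sin^2(\theta/2)+(1-\alpha)^2\cos^2(\theta/2)}\le\alpha^2.$$

For small $\epsilon$, Theorem 2.1 therefore gives $\|x^*-\bar x\|\le\sqrt2\,d$ for every $T$ of Lipschitz modulus $\alpha$ with this $h$.

The constants in (4) and (5) are unbounded over this family, since $L\ge(1-\alpha/(1+\epsilon))^{-1}$. Averaging the Jacobians would also lose the gain. The segment from $\mu_\pi=0$ to $\mu_0=\alpha$ contains $\alpha^2$, where $1+\sigma(G)=1/(1-\alpha^2)$.

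## 3. Related results.

We record three further consequences of Theorem 2.2. The first restricts the supremum in (9) to a ball of explicit radius about the computed solution.

**Proposition 3.1.** *Let Assumption 2.1 hold, let $f$ be one-to-one on $S$, and let $\bar x$ solve the projected equation. Suppose that, for some $\beta>0$ and $\ell\ge0$, all proximal pairs at points $z$ with $\|z-\bar x\|<r$ satisfy*

$$w'Rw-\|m\|^2\le\beta^2\|w-m\|^2,\qquad\|m\|\le\ell\|w-m\|.$$

*If $(\beta+\ell/\beta)\,d<r$, then $\|x^*-\bar x\|\le\sqrt{1+\beta^2}\,d$.*

*Proof.* Use the sets $\mathcal C(w)$ and $Q$ from the proof of Theorem 2.1, with $\rho=\ell/\beta$. □

The second bounds every component of the bias at once.

**Proposition 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $I-M$ be invertible for all $M\in\mathcal M$. Then, for every $s\in S$,*

$$|\langle s,\Pi x^*-\bar x\rangle|\le d\max_{M\in\mathcal M}\sqrt{s'G(M)s}.$$

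*Proof.* Let $E$ be the unit ball of $S$, and let $Q_0$ be the convex hull of $\bigcup_{M\in\mathcal M}G(M)^{1/2}E$. This set is compact and symmetric, and its support function is the maximum in the statement.

For $\delta>0$, take $Q=Q_0+\delta E$, $\rho=\ell_*/\delta$, and $\mathcal C(w)$ as before. By Lemma 2.1(c), (12), and (15), Lemma 2.2 applies with $\gamma=\max_{q\in Q}\langle w-m,q\rangle$. So the bias lies in $dQ$ by Theorem 2.2, and we let $\delta\downarrow0$. □

The third exploits a known linear part $A_0$ of $T$. Write $A_0^\dagger=\Xi^{-1}A_0'\Xi$ for its adjoint.

**Proposition 3.3.** *Let $T$ satisfy Assumption 2.2, and let $x\mapsto T(x)-A_0x$ satisfy (7). Then*

$$\|\Pi x^*-\bar x\|\le d\sup_{(w,m)\in\mathcal D}\frac{\|(I-\Pi)A_0^\dagger w\|+\sqrt{w'Rw-\|m-\Pi A_0^\dagger w\|^2}}{\|w-m\|}.$$

*Proof.* Take $\mathcal C(w)=\{a:\|a-A_0^\dagger w\|^2\le w'Rw\}$. Given a proximal pair $(w,m)$ for $h$, put $m_0=m-\Pi A_0^\dagger w$. Then $(w,m_0)$ is a proximal pair for $h-\Pi A_0$. Lemma 2.1(a) for this pair and Lemma 2.1(b) for the original pair give

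$$\|m_0\|\le\sqrt{w'Rw}\le\ell_*\|w-m\|.$$

Apply Lemma 2.2 to $a-A_0^\dagger w$ and $m_0$, with

$$\gamma=\sqrt{w'Rw-\|m_0\|^2}+\delta\|w-m\|,\qquad\rho=\ell_*/\delta.$$

By the triangle inequality, (11) holds when $Q$ is the ball whose radius is the stated supremum plus $\delta$. Now apply Theorem 2.2 and let $\delta\downarrow0$. □

For instance, if $f$ has Lipschitz modulus $K$ on $\Re^n$, the choice $A_0=I$, $R=K^2I$ gives $\|x^*-\bar x\|\le KLd$. This is a nonlinear form of the estimate of Xu and Zikatanov [14].

## 4. Applications.

### 4.1. Optimal stopping problems.

Let $P$ be an irreducible transition matrix with invariant distribution $\xi$, and let $\alpha\in(0,1)$. For continuation costs $g$ and stopping costs $c$, the Bellman mapping is

$$T(x)=g+\alpha P\min\{c,x\}.$$

Both $P$ and $\min\{c,\cdot\}$ are nonexpansive. Hence Assumption 2.2 holds, and Assumption 2.1 holds with the matrix $R\preceq\alpha^2I$ of (3) for $A=\alpha P$. The elements of $\partial h(z)$ have the form

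$$M=\alpha\Phi'\Xi PD\Phi, \tag{17}$$

where $D$ is diagonal with entries in $[0,1]$, $D_{jj}=1$ if $z_j<c_j$, and $D_{jj}=0$ if $z_j>c_j$. Here $z_j$ is the value of $z$ at state $j$.

Our results thus bound the distance from $\bar x$ to the optimal cost $x^*$ itself. One consequence is a bound independent of the discount factor. Let $\phi(j)'$ be the $j$th row of $\Phi$.

**Proposition 4.1.** *Let $r>0$ and $U=\{j:\bar x_j-c_j>r\|\phi(j)\|\}$. Suppose that $\sum_{j\in U}\xi_j\phi(j)\phi(j)'\succeq\mu I$ for some $\mu>0$. If $d\le r\sqrt\mu/4$, then*

$$\|x^*-\bar x\|\le\frac2{\sqrt\mu}\,d.$$

*Proof.* If $\|z-\bar x\|<r$, then $D_{jj}=0$ for $j\in U$ in (17). So $\|M\|\le\kappa:=\sqrt{1-\mu}$, and proximal pairs at such points satisfy $\|m\|\le\kappa\|w\|$.

Using $R\preceq I$ and $\|w-m\|\ge\|w\|-\|m\|$, we see that the hypotheses of Proposition 3.1 hold with $\beta^2=\ell=(1+\kappa)/(1-\kappa)$. Finally, $1+\beta^2=2/(1-\kappa)\le4/\mu$, which also gives $2\beta d<r$. □

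The stability argument behind (5), applied with $\|M\|\le\sqrt{1-\mu}$, gives only a constant of order $1/\mu$.

The constant $2/\sqrt\mu$ is within a factor of two of the best possible. To see this, let $S$ be the constant vectors, let $r<1$, and let $c=-1$ on a set $U$ of probability $\mu<1$ and $c=1$ elsewhere. For small $\theta>0$, choose $g$ so that $x^*=\theta$ off $U$ and $x^*=-\theta(1-\alpha)(1-\mu)/\mu$ on $U$. Then $\bar x=0$, and $\|x^*-\bar x\|/d\to1/\sqrt\mu$ as $\alpha\to1$.

### 4.2. The Bellman optimality equation.

Let the coordinates be state-control pairs $(i,u)$ with arbitrary positive weights, and let

$$T(x)(i,u)=g(i,u)+\alpha\sum_jp_{ij}(u)\min_vx(j,v).$$

Let $P$ be the matrix with entries $p_{ij}(u)$, with rows indexed by $(i,u)$. Let $\Lambda$ be diagonal with $\Lambda_{jj}=\min_v\xi(j,v)$. For any $x,\tilde x$,

$$\sum_j\Lambda_{jj}\Big(\min_vx(j,v)-\min_v\tilde x(j,v)\Big)^2\le\|x-\tilde x\|^2.$$

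By the Cauchy–Schwarz inequality, Assumption 2.1 therefore holds with

$$R=\alpha^2\Phi'\Xi P\Lambda^{-1}P'\Xi\Phi.$$

The projected equation may have no solution or several; see, e.g., Lee and Lim [9]. Suppose only that it has exactly one for every $g$. Then $f$ is a continuous piecewise affine bijection of $S$, so its inverse is continuous and piecewise affine, hence Lipschitz. Theorem 2.1 then applies, with no contraction property of $\Pi T$ and no relation between $\xi$ and the transition probabilities.

## 5. Estimating the low-dimensional matrices in the bounds.

The supremum in (9) involves only $O(k)$ variables, but it is in general a nonconvex problem. For optimal stopping, Proposition 3.1 lets us avoid it.

Let $(i_0,i_1)$ be a stationary transition of the chain, and define

$$\bar M=\alpha\,\mathrm E\big[\phi(i_0)\phi(i_1)'\,\mathbf 1\{\bar x_{i_1}<c_{i_1}\}\big],$$

$$\epsilon_r=\alpha\,\mathrm E\big[\|\phi(i_0)\|\,\|\phi(i_1)\|\,\mathbf 1\{|\bar x_{i_1}-c_{i_1}|\le r\|\phi(i_1)\|\}\big].$$

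By the ergodic theorem, both are almost sure limits of averages along one trajectory. The matrix $R$ can be estimated as in [15, §5]. It can also be replaced by $\alpha^2I$, in which case only forward simulation is needed.

If $\|z-\bar x\|<r$, every matrix (17) satisfies $\|M-\bar M\|\le\epsilon_r$. Put $\bar L=\|(I-\bar M)^{-1}\|$, and assume $\epsilon_r\bar L<1$. For a proximal pair $(w,m)$ at $z$, let $\bar s=w-\bar M'w$. Then $\|m\|\le\|w\|\le\bar L\|\bar s\|$, and

$$\|w-m\|\ge(1-\epsilon_r\bar L)\|\bar s\|,\qquad w'Rw-\|m\|^2\le\bar s'G(\bar M)\bar s+2\epsilon_r\|w\|^2.$$

Proposition 3.1 therefore applies with any $\beta>0$ and $\ell$ such that

$$\beta^2\ge\frac{\sigma(G(\bar M))+2\epsilon_r\bar L^2}{(1-\epsilon_r\bar L)^2},\qquad\ell=\frac{\bar L}{1-\epsilon_r\bar L}.$$

Beyond the matrices needed in the linear case, this requires only the scalar $\epsilon_r$. The remaining condition $(\beta+\ell/\beta)d<r$ can be checked with any upper bound on $d$, for example $\|T(\bar x)-\bar x\|/(1-\alpha)$.

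## 6. Conclusion.

The Yu–Bertsekas bound is the affine case of a formula for the sharp amplification constant of projected Lipschitz equations. Nonlinearity enters only through a supremum over the approximation subspace, taken over Jacobians in the smooth case and over proximal pairs in general. The formula covers nonlinear Bellman equations with or without contraction. For optimal stopping, its local version can be evaluated from simulation averages. We have not addressed the complexity of computing the global constant exactly.
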